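# PPO-Clip Converges by Direct Ascent: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Hsieh, Ho and Wu (2024) state a min-iterate convergence bound for Neural PPO-Clip with any classifier whose effective step sizes lie in an interval $[L,U]$. We give a short, self-contained proof of its $O(1/(TL))$ rate for all such classifiers. Up to approximation errors, each update gains a multiple of the squared norm of the advantage, and the same norm bounds the optimality gap. The constants have to change: one step of the original proof is invalid for action-dependent step sizes, and a three-action example violates the printed inequality. We recover that inequality term for term whenever the step is valid, which includes standard PPO-Clip for all large $T$.

## 1 Introduction

Proximal Policy Optimization with a clipped objective (PPO-Clip; Schulman et al. 2017) is a standard method in reinforcement learning. Global guarantees came first for its relatives, including policy gradient (Mei et al. 2020; Agarwal et al. 2021) and neural PPO with a KL penalty (Liu et al. 2019). Huang, Hsieh, Ho and Wu (2024), hereafter HHHW, then analyzed a variant of PPO-Clip. It computes a target policy by entropic mirror descent (EMDA) and fits a network to that target. Their main result, Theorem 2, covers a family of clipped objectives and gives the rate $O(1/\sqrt T)$ for the standard one.

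Their proof tracks the KL divergence from an optimal policy. It introduces an ideal target policy, splits the critic error into cases using Markov's inequality and a tuned threshold, and combines a three-point identity with Pinsker's inequality. This potential is poorly suited to clipping, which gives each action its own step size. We therefore ask: *Can the rate be obtained directly from the improvement made by each update?*

We show that it can. Appendix E discusses related work and credits the ingredients.

**Our Contributions.**

- We prove the rate for every classifier allowed by HHHW, using one ascent inequality and a scalar recursion (Theorem 2(a)). No lemma of HHHW is used.
- We prove their inequality with its exact constants under the comparison on which their argument relies (Theorem 2(b)). We verify that comparison for both classifiers to which they apply the theorem (Corollary 1).
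- We show that the printed inequality is false for general classifiers (Proposition 1). In that generality our result is therefore a corrected theorem, with the same rate and a different numerator.

## 2 Preliminaries

**Markov Decision Processes.** Let $(\mathcal S,\mathcal A,\mathcal P,R,\gamma,\mu)$ be a discounted MDP with finite $\mathcal A$ and rewards in $[0,R_{\max}]$. Put $H=R_{\max}/(1-\gamma)$, so that $V^\pi,Q^\pi\in[0,H]$. Let $A^\pi=Q^\pi-V^\pi$ and $J(\pi)=\mathbb E_\mu V^\pi$. Let $\nu_\pi$ be the normalized discounted visitation distribution from $\mu$, and let $\sigma_\pi=\nu_\pi\pi$.

A star refers to an optimal policy $\pi^*$, and a subscript $t$ to the iterate $\pi_t$. The policy $\pi_0$ is uniform, and $\tilde\sigma_t=\nu_t\pi_0$. The performance difference lemma (Kakade and Langford 2002) states that

$$(1-\gamma)\big(J(\pi')-J(\pi)\big)=\mathbb E_{\nu_{\pi'}}\langle\pi'-\pi,A^\pi\rangle. \tag{1}$$

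We measure suboptimality by

$$\Delta_t=J(\pi^*)-J(\pi_t),\qquad g_t=(1-\gamma)\Delta_t=\mathbb E_{\nu^*}\langle\pi^*-\pi_t,A_t\rangle\ge0. \tag{2}$$

The proof in HHHW also bounds $g_t$. They write $\Delta_t$ as $\mathcal L(\pi^*)-\mathcal L(\pi_t)$, where $\mathcal L(\pi)=\mathbb E_{\nu^*}V^\pi$. That identity comes from Liu et al. (2019), whose $\nu^*$ is stationary under $\pi^*$. Here stationarity means $\mu=\nu^*$, and then $\mathcal L=J$. For other $\mu$, our bounds pass to $\mathcal L$ after multiplication by $\operatorname{ess\,sup}d\nu^*/d\mu$.

**Neural Networks.** The actor and critic have the form

$$N_\alpha(x)=m^{-1/2}\sum_{i=1}^m b_i\max\{\alpha_i^\top x,0\},\qquad x=(s,a),\quad b_i\in\{\pm1\}.$$

Their weights stay in Euclidean balls of radii $R_f$ and $R_Q$ around a Gaussian initialization. We write $Q_{\rm init}$ for the critic at initialization. We use the normalizations $\|x\|_2\le1$ and $R_Q\le R_f$, which are implicit in HHHW's Lemma 6.

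**Assumption 1 (Q Function Class).** Every $Q^\pi$ equals $m^{-1/2}\sum_i b_i\mathbf 1\{(\alpha_i^{\rm init})^\top x>0\}\,\alpha_i^\top x$ for some $\alpha$ with $\|\alpha-\alpha^{\rm init}\|_2\le R_Q$.

**Notations.** The inner product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|_\infty$ and $\operatorname{osc}=\max-\min$ are taken over actions at a fixed state. The norm of $L^2(\sigma)$ is $\|\cdot\|_\sigma$. We set $B=H+4R_Q$.

## 3 Generalized PPO-Clip Objectives

Given an advantage estimate $\hat A_t$, HHHW assign to a pair $(s,a)$ the hinge loss

$$|\hat A_t|\max\{0,\ \epsilon_{\rm clip}-h\operatorname{sign}\hat A_t\}. \tag{3}$$

The *classifier* $h$ compares a candidate policy $\pi$ with $\pi_t$. Standard PPO-Clip has $h=\rho-1$, where $\rho=\pi/\pi_t$. PPO-Clip-sub has $h=\pi-\pi_t$.

EMDA starts from $\pi_t$. At each of $K$ steps it multiplies the policy by $\exp(-\eta\cdot\text{gradient})$ and normalizes. Its output is proportional to $\pi_t\exp(C_t\hat A_t)$, which defines the *effective step size* $C_t(s,a)$.

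For the two classifiers above, HHHW's neural analysis uses the gradient $-\hat A_t\mathbf 1\{h\operatorname{sign}\hat A_t<\epsilon_{\rm clip}\}$. If $h^{(k)}$ is the classifier at step $k$, then $h^{(0)}=0$ and

$$C_t=\eta\cdot\#\{0\le k<K:\ h^{(k)}\operatorname{sign}\hat A_t<\epsilon_{\rm clip}\}\in[\eta,K\eta]. \tag{4}$$

## 4 Tabular PPO-Clip

The idea is already visible in HHHW's tabular theorem. Here $\mathcal S$ is finite, $\hat A_t=A_t$, and the initial policy is positive. EMDA is applied to the average of (3) over a batch $\mathcal D_t$, with $h=\rho-1$.

**Theorem 1 (Tabular Convergence).** *Suppose that the pairs in each batch have distinct states and that, almost surely, every pair is sampled infinitely often. Then $V_t(s)\to V^*(s)$ for all $s$, almost surely.*

Sampling a pair whose advantage is positive and bounded away from zero raises the value by a fixed amount. Since values are bounded, this can happen only finitely often. The proof is in Appendix D.

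## 5 Neural PPO-Clip

### 5.1 The Policy Update

**Policy Evaluation.** Projected TD learning returns a critic $\hat Q_t$, and $\hat A_t=\hat Q_t-\langle\pi_t,\hat Q_t\rangle$.

**Policy Improvement.** The policy is $\pi_t\propto\exp(\tau_t^{-1}f_t)$, where $f_t$ is the actor network. Projected SGD fits $f_{t+1}$ to $\tau_{t+1}(C_t\hat A_t+\tau_t^{-1}f_t)$. Define the residual $\xi_t$ by

$$\pi_{t+1}\propto\pi_te^{u_t},\qquad u_t=\tau_{t+1}^{-1}f_{t+1}-\tau_t^{-1}f_t=C_t\hat A_t+\xi_t. \tag{5}$$

As in HHHW, the theorem is expressed through numbers $\epsilon_{t+1}$ and $\epsilon'_t$ that bound the two fitting errors:

$$\|\xi_t\|_{\tilde\sigma_t}^2\le\tau_{t+1}^{-2}\epsilon_{t+1},\qquad\|\hat A_t-A_t\|_{\sigma_t}^2\le\epsilon'_t. \tag{6}$$

These numbers need not be small.

**Assumption 2 (Concentrability).** For all $t$,

$$\frac{d\nu^*}{d\nu_t}\le C_\infty,\qquad\Big\|\frac{\pi^*-\pi_t}{\pi_0}\Big\|_{\tilde\sigma_t}\le\phi^*,\qquad\Big\|\frac{d\sigma^*}{d\sigma_t}-\frac{d\nu^*}{d\nu_t}\Big\|_{\sigma_t}\le\psi^*.$$

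This is HHHW's Assumption 5. They word the first bound for every state distribution, which is impossible with two or more states, so we read it as referring to visitation distributions.

**Assumption 3 (Effective Step Sizes).** There are $0<L\le U$ such that, for all $t$, we have $0\le C_t\le U$ and some function $\bar C_t$ with values in $[L,U]$ agrees with $C_t$ wherever $A_t\hat A_t>0$.

HHHW take $\bar C_t$ to be the step size computed from the true advantage. Their condition (i) is $\bar C_t\in[L,U]$, and the proofs of their Lemmas 3 and 5 take the two stated properties of $C_t$ as given. Whenever $C_t\in[L,U]$, as in (4), we may simply take $\bar C_t=C_t$.

### 5.2 Convergence Guarantee of Neural PPO-Clip

**Theorem 2 (General Convergence Rate).** *Let Assumptions 1–3 hold.*

*(a) Suppose that*

$$2UB\le1,\qquad16HU^2\le L. \tag{7}$$

*With $e_t=|\mathcal A|^{1/2}\tau_{t+1}^{-1}\sqrt{\epsilon_{t+1}}+U\sqrt{\epsilon'_t}$, we have*

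$$\min_{0\le t\le T}\Delta_t\le\frac{2(\psi^*)^2+2\psi^*\big(T\sum_{t<T}e_t^2\big)^{1/2}}{TL(1-\gamma)}. \tag{8}$$

*(b) Suppose instead that, for all $t<T$,*

$$\mathbb E_{\nu^*}\langle\pi^*-\pi_t,\bar C_tA_t\rangle\ge L\,\mathbb E_{\nu^*}\langle\pi^*-\pi_t,A_t\rangle. \tag{9}$$

*Then*

$$\min_{0\le t\le T}\Delta_t\le\frac{\log|\mathcal A|+\sum_{t<T}(\varepsilon_t+\varepsilon'_t)+TU^2(2\psi^*+M)}{TL(1-\gamma)}, \tag{10}$$

*where $M=4\mathbb E_{\nu^*}\|Q_{\rm init}\|_\infty^2+4R_f^2$, $Y=2M+2H^2$, and*

$$\varepsilon_t=C_\infty\phi^*\tau_{t+1}^{-1}\sqrt{\epsilon_{t+1}}+\psi^*\sqrt{Y\epsilon'_t},\qquad\varepsilon'_t=|\mathcal A|C_\infty\tau_{t+1}^{-2}\epsilon_{t+1}.$$

The proof is in Appendix A. Both bounds hold for each run. They are concave in the errors, so by Jensen's inequality they also hold in expectation when (6) does.

HHHW's condition (ii) is $L=\omega(T^{-1})$ and $U=O(T^{-1/2})$. It gives $U\to0$ and $U^2/L\to0$, so (7) holds for large $T$. Their proof also takes $T$ large. Their corollaries arrange $\varepsilon_t=O(1/T)$, which gives $e_t=O(1/T)$. At that same accuracy, (8) yields their rate $O(1/(TL))$ for every admissible classifier.

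Inequality (10) is the one printed by HHHW, with $M$ as defined in their Lemma 6. Their Appendix C.2 infers (9) from $\bar C_t\ge L$. This inference fails because the numbers $(\pi^*-\pi_t)A_t$ can have either sign. For their two classifiers, however, (9) can be proved directly.

**Corollary 1 (PPO-Clip and PPO-Clip-sub).** *Let Assumptions 1 and 2 hold, let $C_t$ be given by (4), and put $L=\eta$ and $U=K\eta$.*

*(i) If $K\eta B<\log(1+\epsilon_{\rm clip})$, then (10) holds. In particular, if $\eta=T^{-1/2}$ and $\sum_{t<T}(\varepsilon_t+\varepsilon'_t)=O(1)$, then for all large $T$,*

$$\min_{0\le t\le T}\Delta_t\le\frac{\log|\mathcal A|+K^2(2\psi^*+M)+O(1)}{\sqrt T(1-\gamma)}.$$

*(ii) If $\eta\le\min\{1/(2KB),\,1/(16HK^2)\}$, then (8) holds for every clipping range. For constant $\eta$ and $e_t=O(1/T)$, the rate is $O(1/T)$.*

Condition (9) cannot be dropped from part (b).

**Proposition 1 (Failure of the Printed Constants).** *There is a classifier satisfying HHHW's conditions (i) and (ii) with the following property. For arbitrarily large $T$, there is a three-action MDP with $\mathcal L=J$ on which, with positive probability, Neural PPO-Clip satisfies all the assumptions of their theorem and violates (10). The constants in those assumptions do not depend on $T$.*

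The proofs are in Appendices B and C.

### 5.3 Understanding the Clipping Mechanism

**Why Ascent Tolerates Clipping.** The KL argument pairs the update $\bar C_tA_t$ with $\pi^*-\pi_t$, and unequal step sizes can reverse the sign of the result. The ascent argument pairs it with $A_t$. The comparison it needs is then $\bar C_tA_t^2\ge LA_t^2$, which holds pointwise.

**The Role of the Clipping Range.** With HHHW's vanishing step sizes and a fixed clipping range, the clip never activates once $T$ is large (Appendix B). This is why $\epsilon_{\rm clip}$ is absent from the bound in Corollary 1(i). Corollary 1(ii) also covers runs in which the clip does activate.

## 6 Concluding Remarks

The rate of Neural PPO-Clip follows from the improvement made by each update. Two limitations remain. First, (8) has $2(\psi^*)^2$ in place of $\log|\mathcal A|$, and it uses the root mean square of the errors in place of their mean. Proposition 1 shows that some change is necessary, but not that this one is optimal. Second, the network widths and training times needed to make (6) small are a separate question. We neither use nor reprove HHHW's estimates for them.

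# Appendix

## A Proof of Theorem 2

### A.1 Supporting Lemmas

**Lemma 1 (Elementary Estimates).** *Put $r_t=|\mathcal A|^{1/2}\tau_{t+1}^{-1}\sqrt{\epsilon_{t+1}}$.*

*(i) $|\hat Q_t-Q_{\rm init}|\le R_Q$, $\ |\hat A_t-A_t|\le4R_Q$, and $\operatorname{osc}\hat Q_t\le B$.*

*(ii) For any function $0\le c\le U$, both $\|c\hat A_t\|_\infty$ and $\operatorname{osc}(c\hat A_t)$ are at most $U\operatorname{osc}\hat Q_t$.*

*(iii) $|C_t\hat A_t-\bar C_tA_t|\le U|\hat A_t-A_t|$ and $\mathbb E_{\nu_t}\|\xi_t\|_\infty^2\le r_t^2$.*

*(iv) For bounded $F$, $\ |\mathbb E_{\nu^*}\langle\pi^*-\pi_t,F\rangle|\le\min\{\psi^*\|F\|_{\sigma_t},\ C_\infty\phi^*\|F\|_{\tilde\sigma_t}\}$.*

*Proof.* (i) The network and its linearization are 1-Lipschitz in the weights and agree at initialization. So $\hat Q_t$ and, by Assumption 1, $Q_t$ are both within $R_Q$ of $Q_{\rm init}$. Hence $|\hat Q_t-Q_t|\le2R_Q$, which gives the other two bounds.

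(ii) Since $\min\hat A_t\le0\le\max\hat A_t$, the interval $[U\min\hat A_t,\,U\max\hat A_t]$ contains $0$ and every value of $c\hat A_t$.

(iii) If $A_t\hat A_t>0$, then $C_t=\bar C_t$. Otherwise $|\hat A_t|+|A_t|=|\hat A_t-A_t|$. The second claim follows from $\|\xi_t\|_\infty^2\le|\mathcal A|\langle\pi_0,\xi_t^2\rangle$ and (6).

(iv) The expectation equals both $\mathbb E_{\sigma_t}\big[(\frac{d\sigma^*}{d\sigma_t}-\frac{d\nu^*}{d\nu_t})F\big]$ and $\mathbb E_{\tilde\sigma_t}\big[\frac{d\nu^*}{d\nu_t}\frac{\pi^*-\pi_t}{\pi_0}F\big]$. Apply Cauchy–Schwarz. ∎

At each state, define the nonnegative convex function $\Lambda(v)=\log\langle\pi_t,e^v\rangle-\langle\pi_t,v\rangle$. By (5),

$$\log(\pi_{t+1}/\pi_t)=u_t-\langle\pi_t,u_t\rangle-\Lambda(u_t). \tag{11}$$

Hoeffding's lemma states that $\Lambda(v)\le(\operatorname{osc}v)^2/8$. Together with convexity, it gives

$$\Lambda(u_t)\le\tfrac12\Lambda(2C_t\hat A_t)+\|\xi_t\|_\infty^2. \tag{12}$$

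**Lemma 2 (Ascent; after Ghosh et al. 2020 and Vaswani et al. 2022).**

$$g_t-g_{t+1}\ge\mathbb E_{\sigma_t}[A_tu_t]-H\,\mathbb E_{\nu_t}\Lambda(u_t).$$

*Proof.* Let $\ell=\log(\pi_{t+1}/\pi_t)$, which is bounded. Take expectations over trajectories of $\pi_t$. Since rewards are nonnegative and $e^y-1\ge y$,

$$
\begin{aligned}
J(\pi_{t+1})-J(\pi_t)&=\mathbb E\sum_{k\ge0}\gamma^kR(s_k,a_k)\Big(e^{\sum_{j\le k}\ell(s_j,a_j)}-1\Big)\\
&\ge\mathbb E\sum_{j\ge0}\ell(s_j,a_j)\sum_{k\ge j}\gamma^kR(s_k,a_k)=\frac{\mathbb E_{\sigma_t}[Q_t\ell]}{1-\gamma}.
\end{aligned}
$$

By (11), $\langle\pi_t,Q_t\ell\rangle=\langle\pi_t,A_tu_t\rangle-V_t\Lambda(u_t)$, and $V_t\le H$. ∎

### A.2 Proof of Part (a)

Let $G_t=\|A_t\|_{\sigma_t}$. Lemma 1(iii) gives $\|u_t-\bar C_tA_t\|_{\sigma_t}\le e_t$, so

$$\mathbb E_{\sigma_t}[A_tu_t]\ge LG_t^2-G_te_t.$$

If $\|v\|_\infty\le1$, then $e^v\le1+v+v^2$, and hence $\Lambda(v)\le\langle\pi_t,v^2\rangle$. This applies to $v=2C_t\hat A_t$ by Lemma 1(i), (ii) and $2UB\le1$. So (12) gives

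$$\mathbb E_{\nu_t}\Lambda(u_t)\le2U^2\big(G_t+\sqrt{\epsilon'_t}\big)^2+r_t^2\le4U^2G_t^2+4e_t^2.$$

Insert both estimates in Lemma 2. We have $G_te_t\le LG_t^2/4+e_t^2/L$. Also, (7) and $L\le U$ give $4HU^2\le L/4$ and $4H\le1/L$. Finally, $g_t\le\psi^*G_t$ by (2) and Lemma 1(iv). Therefore

$$g_t-g_{t+1}\ge\frac L2G_t^2-\frac{2e_t^2}L\ge\frac{L\,g_t^2}{2(\psi^*)^2}-\frac{2e_t^2}L.$$

Let $g=\min_{0\le t\le T}g_t$. We may assume $g>0$. By convexity of $1/y$,

$$\frac1{g_{t+1}}-\frac1{g_t}\ge\frac{g_t-g_{t+1}}{g_t^2}\ge\frac L{2(\psi^*)^2}-\frac{2e_t^2}{Lg^2}.$$

Summed over $t<T$, the left side is at most $1/g$. So $X=TLg$ satisfies

$$X^2\le2(\psi^*)^2X+4(\psi^*)^2\,T\sum_{t<T}e_t^2.$$

Hence $X\le2(\psi^*)^2+2\psi^*(T\sum_{t<T}e_t^2)^{1/2}$, which is (8). ∎

### A.3 Proof of Part (b)

Let $D_t=\mathbb E_{\nu^*}\mathrm{KL}(\pi^*\|\pi_t)$ and $d_t=\|\hat A_t-A_t\|_{\sigma_t}$. Average (11) over $\sigma^*$, and write $u_t=\bar C_tA_t+(C_t\hat A_t-\bar C_tA_t)+\xi_t$. By (9) and Lemma 1(iii), (iv),

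$$
\begin{aligned}
D_t-D_{t+1}&=\mathbb E_{\nu^*}\langle\pi^*-\pi_t,u_t\rangle-\mathbb E_{\nu^*}\Lambda(u_t)\\
&\ge Lg_t-\psi^*Ud_t-C_\infty\phi^*\tau_{t+1}^{-1}\sqrt{\epsilon_{t+1}}-\mathbb E_{\nu^*}\Lambda(u_t).
\end{aligned}
$$

Since $d_t\le\min\{4R_Q,\sqrt{\epsilon'_t}\}$, we have $Ud_t\le2U^2+d_t^2/8\le2U^2+\sqrt{Y\epsilon'_t}$. By (12), Hoeffding's lemma and Lemma 1,

$$\mathbb E_{\nu^*}\Lambda(u_t)\le U^2\,\mathbb E_{\nu^*}\|\hat Q_t\|_\infty^2+C_\infty r_t^2\le U^2M+\varepsilon'_t.$$

Thus $Lg_t\le D_t-D_{t+1}+\varepsilon_t+\varepsilon'_t+U^2(2\psi^*+M)$. Summing over $t<T$, with $D_0\le\log|\mathcal A|$ and $D_T\ge0$, gives (10). ∎

## B Proof of Corollary 1

By (4), Assumption 3 holds with $\bar C_t=C_t$. The restriction on $\eta$ in (ii) is exactly (7), so (ii) follows from Theorem 2(a).

For (i), every EMDA iterate $\pi$ is proportional to $\pi_te^{c\hat A_t}$ with $0\le c\le K\eta$. By Lemma 1(i), (ii), its ratio $\rho=\pi/\pi_t$ satisfies

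$$|\log\rho|\le\operatorname{osc}(c\hat A_t)\le K\eta B<\log(1+\epsilon_{\rm clip}).$$

So $|\pi-\pi_t|\le|\rho-1|<\epsilon_{\rm clip}$, and neither classifier is ever clipped. Hence $C_t\equiv K\eta$. Since $g_t\ge0$, (9) holds and Theorem 2(b) applies. ∎

## C Proof of Proposition 1

**The Instance.** Let $T$ be a large multiple of 30. Put $\gamma=1/2$, $R_{\max}=1$ and $\delta=3T^{-1/4}$. All states, including the first, are drawn independently and uniformly from $[0.5,0.6]$. Thus every $\nu_\pi$ equals $\mu$, and $\mathcal L=J$. Actions $1,2,3$ earn $3\delta,2\delta,0$.

Write $p=\pi_t(\cdot|s)$ and $\kappa=150000$. Take $K=1$, $\eta=L=T^{-3/4}$ and the classifier $w_a(\rho-1)$, where

$$w_1=w_3=1,\qquad w_2=1+\kappa(2p_3-p_1)_+.$$

Average the loss (3) over $a\sim p$, as HHHW do. The first EMDA step is never clipped, so $C_t=\bar C_t=Lw$. Conditions (i) and (ii) hold with $U=(1+2\kappa)L$.

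**Exact Updates.** Suppose first that both errors in (6) vanish. Then $p$ does not depend on $s$, and $A_t(2)=\delta(2p_3-p_1)$. Put $z_t=\log(p_2/p_1)+3t/T$. Since $L\delta=3/T$, the update gives

$$\log\frac{p_1}{p_3}=\frac{9t}T,\qquad z_0=0,\qquad z_{t+1}-z_t=\frac{3\kappa}T(2p_3-p_1)_+^2.$$

For $t\le n:=T/30$, we have $1\le p_1/p_3<3/2$, so $2p_3-p_1\ge p_1/3$. On this range $g_t=A_t(1)=\delta+A_t(2)>\delta$.

We claim that $z_n\ge3$. Otherwise $p_1>1/(2+e^3)>1/23$ for all $t\le n$. This gives $z_n\ge\kappa/(10\cdot69^2)>3$, a contradiction.

For $n\le t\le T$ it follows that $p_2\ge p_1$, so $g_t\ge\delta(1-p_1)\ge\delta/2$. Therefore

$$TL(1-\gamma)\min_{0\le t\le T}\Delta_t\ge3/2. \tag{13}$$

Since $0\le z_t\le12\kappa$, all action probabilities are bounded below independently of $T$. So Assumption 2 holds, strictly, with fixed constants. As $TU^2\to0$, the numerator of (10) tends to $\log3<3/2$ provided $M$ is bounded. Then (13) violates (10).

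**Realization by Networks.** Encode the actions as $0.1,0.2,0.4$. HHHW's Assumption 4 requires $\sigma_\pi(|v^\top x|\le\zeta)\le c\zeta$ for unit vectors $v$. It holds with $c=400$. If the first coordinate of $v$ has magnitude at least $1/20$, this follows from the density of $s$. Otherwise $|v^\top x|>1/20$ everywhere.

Let $v_j=(-(j-1)/4,\,1)$ for $j=1,2,3$. Then $|v_j^\top x|\ge1/40$, and $v_j^\top x>0$ exactly for actions numbered $j$ or higher. Take width 6 and $R_f=R_Q=200$. Condition on the following event, which has positive probability: for each $j$, neurons $2j-1$ and $2j$ have output signs $+1$ and $-1$, and start within distance 1 of $8080v_j$.

No activation then changes inside the projection ball. Each network equals its linearization,

$$N_\alpha(x)=6^{-1/2}\sum_{j=1}^3\mathbf 1\{v_j^\top x>0\}(\alpha_{2j-1}-\alpha_{2j})^\top x.$$

Solving this triangular system shows that the ball represents every function of the action alone that is bounded by $H=2$. This includes every $Q^\pi=R+\gamma J(\pi)$, so Assumption 1 holds. With $\tau_t^{-1}=Ut$, it also includes the exact energies $\tau_t\sum_{j<t}C_jA_j$. Moreover, $|Q_{\rm init}|\le\sqrt6$, so $M$ is bounded.

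TD and SGD each take $T_{\rm upd}$ projected steps of size $T_{\rm upd}^{-1/2}$ along bounded stochastic directions $-Z$, and return the average iterate. For a target $N_{\alpha^*}$ in the ball, linearity gives

$$(\alpha-\alpha^*)^\top\mathbb E[Z\mid\alpha]\ge(1-\gamma)\|N_\alpha-N_{\alpha^*}\|^2$$

in $L^2$ of the sampling distribution. For TD, this uses Cauchy–Schwarz and the fact that $(s,a)$ and $(s',a')$ have the same law.

Telescoping $\|\alpha-\alpha^*\|_2^2$ and applying Jensen's inequality bound the mean squared error of the output by $O(T_{\rm upd}^{-1/2})$. A perturbation of the regression target of uniform size $\beta$, even one depending on the samples, adds $O(\mathbb E\beta)$. The function space is finite-dimensional and the sampling densities are bounded below, so these estimates also control the uniform error.

Fix $T$ and let $T_{\rm upd}\to\infty$. Since $w$ is continuous in $p$, induction on $t$ shows that the run converges uniformly, in probability, to the exact run. Its errors tend to zero. The strict violation of (10) therefore persists for large $T_{\rm upd}$. ∎

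## D Proof of Theorem 1

Let $(s,a)\in\mathcal D_t$, $p=\pi_t(a|s)$ and $A=A_t(s,a)$. At $s$, EMDA multiplies only the entry $a$, by $w=e^{cA/p}$, and normalizes. Its first step is unclipped, so $c\ge\eta/|\mathcal D_t|\ge\eta':=\eta/|\mathcal S|$. Hence

$$\langle\pi_{t+1},A_t\rangle(s)=\frac{p(w-1)A}{1+p(w-1)}\ge0.$$

Unsampled states are unchanged. Applying (1) from each initial state gives $V_{t+1}-V_t\ge\langle\pi_{t+1},A_t\rangle\ge0$. So $V_t$ converges, and hence so does $A_t$.

If $A>0$, then $p(w-1)\ge\eta'A$, and

$$V_{t+1}(s)-V_t(s)\ge\frac{\eta'A^2}{1+\eta'A}.$$

The left side tends to zero and every pair is sampled infinitely often, so $\lim A_t\le0$. Thus $V_\infty=\lim V_t$ satisfies $V_\infty\ge R+\gamma\mathcal PV_\infty$ for every action. Iterating this along $\pi^*$ gives $V_\infty\ge V^*$. ∎

## E Supplementary Related Works

**Lower Bounds on the Return.** The log-ratio bound in the proof of Lemma 2 is due to Ghosh, Machado and Le Roux (2020, Section 3.4). It descends from the expectation-maximization view of policy search (Dayan and Hinton 1997; Le Roux 2016). Vaswani et al. (2022) give the form with an advantage term and a KL penalty, and Asad et al. (2024) prove rates for a related mirror ascent method. Our contribution is to apply this bound to action-dependent step sizes with mean-square errors, and to close the recursion with the coefficient $\psi^*$ that HHHW already assume.

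**Global Convergence of Policy Gradient Methods.** Combining ascent, gradient domination and a recursion for the reciprocal gap is a standard pattern; see Mei et al. (2020). Statewise improvement bounds like the one in Appendix D are used by Liu, Li and Wei (2024), and Li, Liu and Wei (2025) treat general multiplicative updates. Appendix A.3 is the exponential-weights regret argument (Even-Dar, Kakade and Mansour 2009; Agarwal et al. 2021). The changes of measure in Lemma 1(iv) come from Liu et al. (2019) and HHHW. Lemma 1(iii) is a pointwise form of HHHW's observation that an accurate critic makes sign errors only where the advantage is small.

**Convergence of PPO-Clip.** Later analyses address other settings. Döring et al. (2026) prove stationarity bounds. Dai, Liu and Wen (2026) use ascent and a Polyak–Łojasiewicz inequality for regularized objectives with tabular softmax policies. A. Huang et al. (2026) study regularized variants in contextual bandits. They also show that REINFORCE can lose probability on the optimal action while the reward improves, and Appendix C exploits an effect of the same kind.
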